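# An order-based $L^1$-approach for conditional quantiles with Gaussian functional regressors: consistency criteria and minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a conditional quantile that is bounded and nondecreasing for the pointwise order on curves. Two-sided bounds on the conditional density are assumed near the quantile, but no continuity in the curve. For regressor laws equivalent to that of a continuous Gaussian process, we give a necessary and sufficient condition for the existence of a uniformly consistent estimator. A strictly stronger condition characterizes consistency of the isotonic estimator at the design points. For Gaussian laws with a multiscale structure of index $\alpha$, such as fractional Brownian motion with a random level or a Matérn field, the minimax integrated absolute error is of order $(\log n)^{-1-\alpha}$. It is attained by a robust estimator that uses no semi-metric, no bandwidth and no knowledge of the law. The worst-case error of the isotonic estimator is at least of order $(\log n)^{-\alpha}$.

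**Keywords** Functional data · isotonic regression · minimax rate · robust estimation · small ball probability.

**AMS Subject classification** Primary 62G08; secondary 62G20 · 62G35 · 60G15.

## 1 Introduction

Consider a real response $Y$ and a regressor $X$ with law $\mu$ on $\mathcal F=C(T)$, where $T=[0,1]^d$. Write $F^x$ for the conditional distribution function of $Y$ given $X=x$. For a fixed $p\in(0,1)$, the target is
$$t_p(x)=\inf\{t:F^x(t)\ge p\}.$$
It minimizes over $t$ the conditional expectation of $\psi_p(Y-t)-\psi_p(Y)$, where $\psi_p(u)=(2p-1)u+|u|$.

The nonparametric theory for curves rests on a semi-metric, a Hölder condition and a bandwidth (Ferraty and Vieu, 2006). Laksaci, Lemdani and Ould-Saïd (2009) minimized a kernel-weighted version of the $\psi_p$ criterion, in order to gain robustness and to remove one of two smoothing parameters. The semi-metric and the other bandwidth must still be chosen. The Hölder condition also excludes a response that jumps when the curve crosses a barrier. We ask what can be achieved when all three ingredients are replaced by one qualitative assumption: *raising the curve does not lower the quantile*.

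In finite dimension this is isotonic regression. Mösching and Dümbgen (2020) study quantiles, and Henzi et al. (2021) study conditional distributions under partial orders. Han et al. (2019) show that isotonic least squares on $[0,1]^d$ is minimax up to logarithmic factors. Arnold and Ziegel (2023) construct isotonic conditional laws on general spaces. For functional regressors, the rate theory concerns smoothness classes. Mas (2012) gives pointwise lower bounds in terms of small balls. Liu (2026) obtains the integrated rate $(\log n)^{-(\tau+1)/2}$ for Lipschitz functionals on a Hilbert space under a known Gaussian law with eigenvalues of order $j^{-\tau}$. We know of no rate theory for monotone functionals of a random curve.

We assume throughout that $t_p$ is bounded and monotone, and that $F^x$ grows linearly near $t_p(x)$. There are three results.

1. For $\mu$ equivalent to the law of a continuous centered Gaussian process, uniformly consistent estimation is possible exactly when the standardized values of the process form a totally bounded set in $L^2$ whose closed convex hull avoids $0$. A single estimator succeeds in all these cases.
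2. For the same laws, the isotonic estimator is consistent at the design points exactly when, in addition, the standardized process has uniformly continuous paths. There are processes for which no two sampled curves are ever comparable and uniform consistency is nevertheless possible.
3. Under multiscale hypotheses of index $\alpha$, and with a fraction $\varepsilon$ of arbitrary outliers, the minimax integrated error is of order $(\log n)^{-1-\alpha}+\varepsilon$. Without outliers, the isotonic estimator has worst-case mean squared error of exact order $(\log n)^{-\alpha}$ at the design points.

For a stationary Ornstein–Uhlenbeck regressor the minimax rate is thus $(\log n)^{-3/2}$, while the small-ball radius and the error of the isotonic estimator are no smaller than order $(\log n)^{-1/2}$. We give no pointwise limit law, and we do not claim that the optimal estimator is computable in polynomial time.

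The proofs borrow several ideas. Approximation of monotone functions through influences comes from Bshouty and Tamon (1996) and Friedgut (1998); Biau (2026) uses it for estimation on the discrete cube. Weighted truncation of a tensor expansion is used for Lipschitz functionals by Adcock et al. (2024) and Liu (2026). Antichains give the lower bounds of Han et al. (2019). Our estimator combines the sign criterion of Rousseeuw and Hubert (1999) with the test sets of Yatracos (1985).

Section 2 defines the estimators. Section 3 contains the hypotheses and the theorems, which are reduced to lemmas proved in Section 4.

## 2 Nonparametric estimators of the conditional quantile

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)$, and let $\mu_n$ be the empirical law of the $X_i$. Write $x\le z$ if $x(s)\le z(s)$ for all $s\in T$. Let $\mathcal M$ be the class of nondecreasing Borel functions $\mathcal F\to[0,1]$. An *upper set* is a set whose indicator is in $\mathcal M$. All minimizers below are arbitrary measurable choices.

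An *isotonic estimator* $\tilde t$ minimizes $\sum_i\psi_p(Y_i-f(X_i))$ over $f\in\mathcal M$. Put
$$G^t(U)=\frac1n\sum_{i=1}^n\mathbb 1_U(X_i)\big(\mathbb 1_{\{Y_i>t\}}-(1-p)\big).$$
Like the kernel $L^1$ estimator, $\tilde t$ can be described one threshold at a time (see Jordan et al., 2019, and the proof in Section 4):
$$G^t(\{\tilde t>t\})=\max_{U\text{ upper set}}G^t(U)\quad\text{for almost every }t\in(0,1).\tag{1}$$

For the second estimator, put $N=\lfloor n^{1/4}\rfloor$ and let $T_n$ be the finest dyadic grid of $T$ with at most $N$ points. A *network* is a list of units $u_1,u_2,\dots$, where $u_a$ is the indicator that some affine function of the inputs and of $u_1,\dots,u_{a-1}$ is nonnegative. Its output is an affine function of the units. Let $\mathcal G_n$ be the class of $[0,1]$-valued outputs of networks with at most $N$ units and inputs $(x(s))_{s\in T_n}$. We define $\hat t$ as a minimizer over $\mathcal G_n$ of
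$$\Delta_n(g)=\sup_{g',g''\in\mathcal G_n}\Big|\frac1n\sum_{i=1}^n\big(\mathbb 1_{\{Y_i\le g(X_i)\}}-p\big)\mathbb 1_{\{g'(X_i)>g''(X_i)\}}\Big|.\tag{2}$$
The minimum is attained because $\Delta_n$ takes finitely many values. Thus $\hat t$ balances the signs of the residuals, which is the first-order condition for $\psi_p$, over many sets at once. It need not be monotone.

## 3 Main results

Let $\mathcal P(\mu)$ be the set of laws of $(X,Y)$ with $X\sim\mu$ that satisfy the following hypotheses.

**(H1)** $\kappa|u|\le|F^x(t_p(x)+u)-p|\le|u|/\kappa$ for $|u|\le1$ and $\mu$-almost every $x$.

**(H2)** $t_p\in\mathcal M$.

The *standard model* with quantile $f\in\mathcal M$ is $Y=f(X)+\Xi$, where $\Xi$ is independent of $X$ and normal, with variance $1$ and $p$-quantile $0$. We fix $\kappa>0$ small enough for this model to satisfy (H1). The losses are
$$\rho(g)=\int|g-t_p|\,d\mu,\qquad \rho_n(g)=\int(g-t_p)^2\,d\mu_n .$$
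An *$\varepsilon$-corruption* replaces at most $\varepsilon n$ pairs by arbitrary ones, possibly depending on the sample and on extra randomness. Samples are uncorrupted unless stated otherwise. The positive constants $c,C$ may change from line to line. They never depend on $n$, on $\varepsilon$ or on the member of $\mathcal P(\mu)$.

**Proposition 3.1** *Let $\mu$ be arbitrary and assume (H1)–(H2). For large $n$, with probability at least $1-\exp(-\sqrt n)$, the estimator computed from any $\varepsilon$-corruption satisfies*
$$\rho(\hat t)\le5\kappa^{-2}\inf_{g\in\mathcal G_n}\rho(g)+4\kappa^{-1}(\varepsilon+n^{-1/5}).$$
*Without corruption, $\mathbb E\rho_n(\hat t)\le\mathbb E\rho(\hat t)+Cn^{-1/5}$.*

From now on $Z$ is a nonzero continuous centered Gaussian process on $T$ with law $\nu$. We set
$$\sigma(s)=\|Z(s)\|_2,\qquad S=\{Z(s)/\sigma(s):\sigma(s)>0\}\subset L^2(\mathbb P).$$

### 3.1 Consistency

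We consider two conditions on $Z$.

**(C)** $S$ is totally bounded, and its closed convex hull does not contain $0$.

**(C′)** Condition (C) holds, and $Z/\sigma$ is almost surely uniformly continuous on $\{\sigma>0\}$ for the pseudo-metric $\|Z(s)/\sigma(s)-Z(s')/\sigma(s')\|_2$.

**Theorem 3.1** *Let $\mu$ be equivalent to $\nu$. If (C) holds, then $\sup_{\mathcal P(\mu)}\mathbb E[\rho(\hat t)+\rho_n(\hat t)]\to0$. If (C) fails, there is $c>0$ such that $\sup_{\mathcal P(\mu)}\mathbb E\rho(g_n)\ge c$ for every $n$ and every estimator $g_n$.*

**Theorem 3.2** *Let $\mu$ be equivalent to $\nu$. If (C′) holds, then $\sup_{\mathcal P(\mu)}\mathbb E[\rho(\tilde t)+\rho_n(\tilde t)]\to0$. If (C′) fails, there are $c>0$ and a standard model in which every isotonic estimator has $\mathbb E\rho_n(\tilde t)\ge c$ for all $n$.*

**Comments on the conditions**

Both conditions hold for Brownian motion with an independent Gaussian starting value. Both fail for Brownian motion $B$ started at $0$, because the variables $2^jB(4^{-j})$ are separated in $L^2$.

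The two conditions differ. Take independent standard normal variables $\xi_j$, put $Z(0)=0$ and
$$Z(1/j)=j^{-1}\big(\xi_0+\xi_j(\log(j+1))^{-1/4}\big),\qquad j\ge1,$$
and interpolate linearly. The standardized values converge to $\xi_0$ as $s\to0$, and their correlations with $\xi_0$ are bounded below. Hence (C) holds. But $\liminf_j jZ(1/j)=-\infty$, so independent copies of $Z$ are almost surely incomparable. The order then places no constraint on the fitted values, and yet $\hat t$ is uniformly consistent.

**Proof of Theorem 3.1.** Under (C), apply Proposition 3.1 and Lemma 3.1 below. Since $\mu\ll\nu$, functions bounded by $1$ that are small in $L^1(\nu)$ are uniformly small in $L^1(\mu)$.

If (C) fails, Lemma 3.2 and $\nu\ll\mu$ give infinitely many elements of $\mathcal M$ at mutual $L^1(\mu)$ distance at least some $2c$. The corresponding standard models have Kullback divergences at most $n/2$. Fano's inequality for $M$ of them bounds the maximal risk below by $c\{1-(n/2+\log2)/\log M\}$. Let $M\to\infty$. ∎

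**Lemma 3.1** *Under (C), $\sup_{f\in\mathcal M}\inf_{g\in\mathcal G_n}\int|f-g|\,d\nu\to0$.*

**Lemma 3.2** *If (C) fails, there are upper sets $U_1,U_2,\dots$ with $\inf_{i\ne j}\nu(U_i\triangle U_j)>0$.*

For a Borel partition $\pi$ of $\mathcal F$ into $K$ cells and $f\in\mathcal M$, let $f^-$ and $f^+$ be the cellwise infimum and supremum of $f$. Put $\tau(\pi)=\sup_{f\in\mathcal M}\int(f^+-f^-)\,d\mu$. A *layer* is a set $A=U_1\setminus U_2$, where $U_2\subset U_1$ are upper sets. Let $E_n(A)$ be the event that no two sample curves in $A$ are comparable.

**Proof of Theorem 3.2.** The result follows by combining the next three lemmas. ∎

**Lemma 3.3** *Under (H1)–(H2), for any such partition,*
$$\mathbb E\int(\tilde t-t_p)^2d\mu+\mathbb E\rho_n(\tilde t)\le C\big(\tau(\pi)+\sqrt{K/n}\big).$$

**Lemma 3.4** *For a layer $A=U_1\setminus U_2$, the standard model with quantile $\mathbb 1_{U_2}$ gives $\mathbb E\rho_n(\tilde t)\ge c\mu(A)-\mathbb P(E_n(A)^c)$, where $c$ depends only on $p$.*

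**Lemma 3.5** *Let $\mu$ be equivalent to $\nu$. If (C′) holds, then $\inf_\pi\tau(\pi)=0$ over finite partitions. Otherwise there is a layer $A$ with $\mu(A)>0$ and $\mathbb P(E_n(A))=1$ for all $n$.*

### 3.2 Rates of convergence

Fix $\alpha>0$ and put $h_n=(\log n)^{-\alpha}$. We add the following hypotheses.

**(H3)** $\mu\le C\nu$, condition (C) holds, $\sigma$ does not vanish on $T$, and $\|Z(s)-Z(s')\|_2\le C|s-s'|^\gamma$ for some $\gamma>0$.

**(H4)** $Z=\sum_{j\ge0}\sum_{l\in\Lambda_j}\xi_le_l$, with independent standard normal $\xi_l$, where
$$|\Lambda_j|\le C2^j,\qquad\sup_{s\in T}\sum_{l\in\Lambda_j}|e_l(s)|\le C2^{-j\alpha}.$$

**(H5)** For every $k$ there are $s_1,\dots,s_k\in T$ with $\operatorname{Var}(Z(s_i)\mid Z(s_1),\dots,Z(s_{i-1}))\ge ck^{-2\alpha}$ for all $i\le k$.

**Comments on the hypotheses**

The series in (H4) converges uniformly almost surely. It is used only in the proofs. The hypotheses hold in the following cases, and in each of them $\mu$ is equivalent to $\nu$.

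(i) *Brownian motion with an independent Gaussian starting value*, with $\alpha=1/2$, by the Lévy–Ciesielski series. The same holds for $Z(s)=a\xi+a\xi's+B^\circ(s)$, where $B^\circ$ is an independent Brownian bridge. By Girsanov's and Itô's formulas, this law with $a$ large dominates, in the sense of (H3), the stationary Ornstein–Uhlenbeck process. It also dominates any diffusion with unit coefficient, a bounded $C^1$ drift with bounded derivative, and a nondegenerate Gaussian starting value.

(ii) *Fractional Brownian motion of index $H$ plus an independent Gaussian level*, with $\alpha=H$. Its wavelet series (Meyer et al., 1999; Ayache and Taqqu, 2003) has terms $2^{-jH}\{\Psi(2^js-l)-\Psi(-l)\}$, $j,l\in\mathbb Z$, with $\Psi$ in the Schwartz class. The terms with $j\ge0$ and $|l|\le2^{j+1}$ satisfy (H4). The supremum norms of the others are $r$-summable for every $r>0$, so they can be sorted by size and added in dyadic blocks. Hypothesis (H5) is local nondeterminism (Pitt, 1978).

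(iii) *Matérn fields*, with spectral density proportional to $(1+|\omega|^2)^{-H-d/2}$, $H>0$, and $\alpha=H/d$. Expanding the driving white noise in Meyer wavelets gives (H4) as in (ii). The reproducing kernel space is a Sobolev space on $T$. It contains the constants, which gives (C). Bumps of height $1$ and width $r$ have norm $O(r^{-H})$ in it, which gives (H5).

**Theorem 3.3** *Under (H3)–(H5), for large $n$ and all $\varepsilon\in[0,1]$,*
$$c\big((\log n)^{-1-\alpha}+\varepsilon\big)\le\inf_{g_n}\sup\mathbb E\rho(g_n)\le\sup\mathbb E\rho(\hat t)\le C\big((\log n)^{-1-\alpha}+\varepsilon\big).$$
*The suprema run over $\mathcal P(\mu)$ and all $\varepsilon$-corruptions, and the infimum runs over all estimators, which may use $\mu$. The upper bound also holds for $\rho(\hat t)$ with probability at least $1-\exp(-\sqrt n)$, and hence almost completely.*

**Theorem 3.4** *Under (H3)–(H5), for large $n$, every isotonic estimator satisfies*
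$$ch_n\le\sup_{\mathcal P(\mu)}\mathbb E\rho_n(\tilde t)\le Ch_n,\qquad\sup_{\mathcal P(\mu)}\mathbb E\rho(\tilde t)\le Ch_n^{1/2},$$
*whereas $\sup_{\mathcal P(\mu)}\mathbb E\rho_n(\hat t)\le Ch_n/\log n$. If moreover $\mu$ is equivalent to $\nu$, then $\mathbb E\rho(\tilde t)\ge ch_n$ in the standard model with constant quantile $1/2$.*

**Remark 3.1** By (9) below, every supremum-norm ball of radius $ch_n$ has probability $O(n^{-3})$. A kernel estimator based on this norm therefore needs a bandwidth of order at least $h_n$. Theorem 3.3 improves on that scale by the factor $\log n$ for integrated error, and covers discontinuous $t_p$. We leave open the exact worst-case order of $\mathbb E\rho(\tilde t)$, between $h_n$ and $h_n^{1/2}$.

**Proof of Theorem 3.3.** The upper bounds follow from Proposition 3.1, Lemma 3.6 and $\mu\le C\nu$. Lemma 3.7 gives the first term of the lower bound.

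For the second, take the standard models with constant quantiles $1/2$ and $1/2+\varepsilon/2$. Their total variation distance is at most $\varepsilon/4$. By Markov's inequality, their samples can be coupled so as to differ in at most $\varepsilon n$ places with probability at least $3/4$. On this event a corruption turns one sample into the other. The two risks therefore add up to at least $3\varepsilon/8$. ∎

**Lemma 3.6** *Under (H3)–(H4), $\sup_{f\in\mathcal M}\inf_{g\in\mathcal G_n}\int|f-g|\,d\nu\le Ch_n/\log n$ for large $n$.*

**Lemma 3.7** *Under (H3) and (H5), every estimator has $\sup_{\mathcal P(\mu)}\mathbb E\rho(g_n)\ge ch_n/\log n$ for large $n$.*

**Proof of Theorem 3.4.** Insert the partition and the layer of Lemma 3.8 in Lemmas 3.3 and 3.4. The bound for $\hat t$ comes from Proposition 3.1 and Theorem 3.3. The last assertion is Lemma 3.9. ∎

**Lemma 3.8** *Under (H3)–(H5), for large $n$, there is a partition into at most $\sqrt n$ cells such that*
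$$\int(f^+-f^-)\,d\mu\le Ch_n\Big(\int f\,d\nu\Big)^{1/2}+Cn^{-c},\qquad f\in\mathcal M.\tag{3}$$
*There is also a layer $A$ with $\mu(A)\ge ch_n$ and $\mathbb P(E_n(A)^c)\le C/n$.*

**Lemma 3.9** *Assume (H3)–(H5) and let $\mu$ be equivalent to $\nu$. In the standard model with quantile $1/2$, $\mathbb E\rho(\tilde t)\ge ch_n$ for large $n$.*

## 4 Auxiliary results and proofs

**Proof of (1).** For $f\in\mathcal M$,
$$\frac1n\sum_i\psi_p(Y_i-f(X_i))=\frac1n\sum_i\psi_p(Y_i)-2\int_0^1G^t(\{f>t\})\,dt.$$
Let $t\le t'$, and let the upper sets $U$ and $U'$ maximize $G^t$ and $G^{t'}$. Then
$$G^t(U\cup U')-G^t(U)=G^t(U'\setminus U)\ge G^{t'}(U')-G^{t'}(U\cap U')\ge0.$$
So among the traces of maximizers of $G^t$ on the sample there is a largest one, and it decreases with $t$. The upward closures of these traces are, for almost every $t$, the level sets of one function of $\mathcal M$. This function maximizes the integrand almost everywhere. Hence a minimizer exists, and every minimizer does the same. ∎

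**Proof of Proposition 3.1.** We count as in Baum and Haussler (1989). Thresholding an affine function of at most $2N+1$ inputs splits $n$ points in at most $(n+1)^{2N+2}$ ways. Each of the sets $\{g'>g''\}$ and $\{y\le g(x),\ g'(x)>g''(x)\}$ is determined by at most $3N+2$ successive thresholds. These classes therefore have at most $\exp(C\sqrt n\log n)$ traces on $n$ points.

Let $\Delta$ be the population version of (2), and put $D=\sup_{\mathcal G_n}|\Delta_n-\Delta|$. The Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) gives $D\le n^{-1/5}$ outside an event of probability at most $16\exp(C\sqrt n\log n-n^{3/5}/128)$. This is below $\exp(-\sqrt n)$ for large $n$. A corruption increases $D$ by at most $\varepsilon$.

Fix $g\in\mathcal G_n$ and put $b=\int|F^x(g(x))-p|\,d\mu$. Then $\Delta(g)\le b$ and $\Delta(\hat t)\le b+2D$. Testing on $\{\hat t>g\}$ and $\{g>\hat t\}$ gives
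$$\int|F^x(\hat t(x))-F^x(g(x))|\,d\mu\le2\Delta(\hat t)+2\Delta(g)\le4b+4D.$$
By (H1), $\kappa\rho(\hat t)\le5b+4D$ and $b\le\rho(g)/\kappa$. This proves the first claim.

For the second, note that $\rho_n(g)\le\int_0^1\mu_n(\{g>t\}\triangle\{t_p>t\})\,dt$, and that the same integral with $\mu$ equals $\rho(g)$. For each $t$, these sets obey the same bound on traces as $g$ ranges over $\mathcal G_n$. ∎

We now collect three tools. Under (C), rescaling the element of least norm in the closed convex hull of $S$ gives a Gaussian variable $\zeta$ in the closed span of $Z$ with
$$\theta(s):=\mathbb E[\zeta Z(s)]\ge\sigma(s),\qquad s\in T.$$
The Cameron–Martin formula reads $\mathbb Ef(Z+r\theta)=\mathbb E[f(Z)\exp(r\zeta-r^2\|\zeta\|_2^2/2)]$. With the Cauchy–Schwarz inequality it gives, for $f\in\mathcal M$ and $0\le r\le1$,
$$\int\{f(x+r\theta)-f(x-r\theta)\}\,d\nu\le Cr\Big(\int f\,d\nu\Big)^{1/2}.\tag{4}$$

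The second tool turns monotonicity into a gradient bound.

**Lemma 4.1** *Assume (C). Let $Z(s)=\sum_i\xi_ie_i(s)$ in $L^2$, with independent standard normal $\xi_i$, padded with $e_i=0$ if the sum is finite. Let $f\in\mathcal M$ and $\eta>0$. For all large $M$ there are a smooth $\varphi:\mathbb R^M\to[0,1]$ with bounded gradient and a function $W\ge0$ such that, with $\xi=(\xi_i)_{i\le M}$,*
$$\mathbb E|f(Z)-\varphi(\xi)|\le\eta,\qquad\mathbb EW(\xi)\le2\|\zeta\|_2,$$
*and $|\sum a_i\partial_i\varphi|\le W$ on $\mathbb R^M$ whenever $|\sum a_ie_i|\le\sigma$ on $T$.*

**Proof.** The process $R=Z-\sum_{i\le M}\xi_ie_i$ is independent of $\xi$. Put $\varphi_0(v)=\mathbb Ef(\sum v_ie_i+R)$. By martingale convergence, $\varphi_0(\xi)\to f(Z)$ in $L^1$ as $M\to\infty$. Moreover $\varphi_0$ is nondecreasing in every direction $a$ with $\sum a_ie_i\ge0$. Convolution with a narrow Gaussian kernel preserves this property and gives $\varphi$.

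Let $a_i^*=2\mathbb E[\zeta\xi_i]$ for $i\le M$. For large $M$ we have $\|\zeta-\sum a_i^*\xi_i/2\|_2\le1/2$, so that $\sum a_i^*e_i\ge2\theta-\sigma\ge\sigma$. Set $W=\sum a_i^*\partial_i\varphi$. If $|\sum a_ie_i|\le\sigma$, then $\varphi$ is nondecreasing in both directions $a^*\pm a$, which is the required inequality. Gaussian integration by parts gives $\mathbb EW=\mathbb E[\varphi\sum a_i^*\xi_i]\le2\|\zeta\|_2$. ∎

For the third tool, let $E_{i,0}$ integrate out $\xi_i$. For $q\ge1$, let $E_{i,q}$ average $\xi_i$ over its dyadic interval of length $2^{-q}$, the other coordinates being fixed. Then
$$\mathbb E|\varphi-E_{i,q}\varphi|\le3\cdot2^{-q}\,\mathbb E|\partial_i\varphi|,\qquad q\ge0.\tag{5}$$
Indeed, let $F_0$ be the distribution function of $\xi_i$ conditioned on one interval, or on $\mathbb R$ if $q=0$. The mean deviation of $\varphi$ there is at most $2\int|\partial_i\varphi|F_0(1-F_0)$. For $q\ge1$, unimodality gives $\min(F_0,1-F_0)\le2^{-q}F_0'$. For $q=0$ this minimum is at most $\sqrt{\pi/2}\,F_0'$.

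**Proof of Lemma 3.1.** Let $V$ be spanned by finitely many values of $Z$, and suppose that every element of $S$ is within $\delta>0$ of $V$. Take an orthonormal basis $\xi_1,\dots,\xi_m$ of $V$, extend it to the closed span of $Z$, and apply Lemma 4.1 with $\eta=\delta$.

For a unit vector $a$ we have $|\sum a_ie_i|\le\sigma$. If $a$ is supported on $i>m$, then $|\sum a_ie_i|\le\delta\sigma$. Hence $|\nabla\varphi|\le W$, and the gradient in the coordinates $i>m$ has norm at most $\delta W$. Apply in these coordinates the Gaussian inequality $\mathbb E|\varphi-\mathbb E\varphi|\le\sqrt{\pi/2}\,\mathbb E|\nabla\varphi|$ (Pisier, 1986). For $\bar\varphi=\mathbb E[\varphi\mid\xi_1,\dots,\xi_m]$ we obtain
$$\mathbb E|f(Z)-\bar\varphi|\le C\delta,\qquad\mathbb E|\nabla\bar\varphi|\le C.\tag{6}$$

By total boundedness and $L^2$-continuity, for each $\delta$ we can take $V$ spanned by the values on a fixed dyadic grid. By (5), averaging $\bar\varphi$ over dyadic cubes of side at most $\delta/\sqrt m$ costs $C\delta$. Setting the result to zero outside finitely many cubes costs a further $\delta$. The indicator of a cube needs $2m+1$ units, and $\xi_1,\dots,\xi_m$ are linear in the grid values. The number of units does not depend on $f$, so the approximant lies in $\mathcal G_n$ for large $n$. ∎

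**Proof of Lemma 3.2.** Suppose that $S$ contains an infinite separated sequence $Z(s_i)/\sigma(s_i)$. Then the sets $\{x:x(s_i)>0\}$ work, since their distances are the angles between these variables divided by $\pi$.

Otherwise $\bar S$ is compact and carries a probability measure $Q$ with barycenter $0$. Let $B$ be a ball of radius $1/2$ around a point of its support. Then $\ell=\int_Bu\,dQ(u)$ is nonzero, and $-\ell=\int_{B^c}u\,dQ(u)$. So there are nonnegative linear combinations $\lambda_k^\pm$ of point evaluations with $\lambda_k^\pm(Z)\to\pm\ell$ in $L^2$.

The upper sets $\{\lambda_k^+>a,\ \lambda_k^->-b\}$ converge in measure to $\{a<\ell<b\}$. Taking unions, every event that $\ell$ lies in a finite union of intervals can be approximated by upper sets. Since $\ell$ has a continuous law, there are infinitely many such events at mutual distance $1/2$. ∎

**Proof of Lemma 3.3.** Write $P_n$ and $P$ for the empirical and true laws of $(X,Y)$. Let $L(x,y,v)$ be bounded by $2$ and $2$-Lipschitz in $v\in[0,1]$. The $[0,1]$-valued step functions on $\pi$ have Rademacher complexity at most $\sqrt{K/n}$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give
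$$\mathbb E\sup_{g\text{ step}}|(P_n-P)L(X,Y,g(X))|\le C\sqrt{K/n}.\tag{7}$$
Replacing $f\in\mathcal M$ by $f^-$ changes $(P_n-P)L$ by at most $2\int(f^+-f^-)\,d(\mu_n+\mu)$. Applying (7) also to $L=v$, we see that the supremum over $\mathcal M$ has expectation at most $C(\tau(\pi)+\sqrt{K/n})$.

Take $L=\psi_p(y-v)-\psi_p(y-t_p(x))$. Its empirical mean at $\tilde t$ is nonpositive. By (H1), its conditional mean is $2\int_{t_p(x)}^v(F^x(t)-p)\,dt\ge\kappa(v-t_p(x))^2$. This bounds the first term. The choice $L=(v-t_p(x))^2$ then bounds the second. ∎

**Proof of Lemma 3.4.** Let $U_*^t$ be the union of $U_2$ and the cones $\{x\ge X_i\}$ with $X_i\in A$ and $Y_i>t$. It is an upper set contained in $U_1$. On $E_n(A)$ it contains no other sample curve of $A$, so
$$G^t(U_*^t)=G^t(U_2)+\frac pn\#\{i:X_i\in A,\ Y_i>t\}.\tag{8}$$
Choose $t\in(1/4,3/4)$ for which (1) holds. Then $\mu_n(\{\tilde t>t\}\triangle U_2)$ is at least the last term of (8). On this symmetric difference $|\tilde t-t_p|\ge1/4$. Thus, on $E_n(A)$,
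$$\rho_n(\tilde t)\ge\frac p{16n}\#\{i:X_i\in A,\ Y_i>3/4\}.$$
Take expectations. ∎

**Proof of Lemma 3.5.** Under (C′), $Z/\sigma$ is a random element of the separable space $C(\bar S)$, and $Z$ vanishes on $\{\sigma=0\}$. By tightness, for each $r\in(0,1)$ there is a finite partition with one cell of $\nu$-measure at most $r$, such that $|x-x'|\le r\sigma\le r\theta$ within each other cell. On those cells $f^+-f^-\le f(x+r\theta)-f(x-r\theta)$. By (4), $\int(f^+-f^-)\,d\nu\le Cr$ for all $f\in\mathcal M$. Since $\mu\ll\nu$, we get $\tau(\pi)\to0$ as $r\to0$.

Now suppose that (C′) fails. Let $Z'$ be an independent copy of $Z$, and recall that $(Z-Z')/\sqrt2\sim\nu$. If $\mathbb P(Z\ge0)=0$, take $A=\mathcal F$.

If $\mathbb P(Z\ge0)>0$, then (C) holds, for two reasons. First, $\mathbb E[\ell\,\mathbb 1_{\{Z\ge0\}}]=\mathbb E[|\ell|\mathbb 1_{\{Z\ge0\}}]\ge c$ for all $\ell\in S$, so $0$ is not in the closed convex hull. Second, $\sup(-Z/\sigma)$ is finite with positive probability. It is therefore integrable, and Sudakov's inequality makes $S$ totally bounded (Ledoux and Talagrand, 1991, Chapter 3).

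We now use the Itô–Nisio oscillation theorem (Marcus and Rosen, 2006, Section 5.3). A separable, mean-square continuous, centered Gaussian process on a compact metric space has almost surely a deterministic oscillation function $\omega$. At each fixed point, its lower limit is almost surely its value minus $\omega/2$. Apply this to the canonical process on $\bar S$. As (C′) fails, $\omega(\ell_0)>0$ for some $\ell_0\in\bar S$. Hence $\ell_0\ge\omega(\ell_0)/2$ almost surely on $\{Z\ge0\}$.

Choose $s_k$ such that $Z(s_k)/\sigma(s_k)\to\ell_0$ almost surely, and put $\lambda(x)=\limsup_kx(s_k)/\sigma(s_k)$. This function is Borel and nondecreasing. Almost surely, $Z\ge Z'$ implies $\lambda(Z)-\lambda(Z')\ge\omega(\ell_0)/\sqrt2$. So the layer $A=\{0<\lambda\le\omega(\ell_0)/2\}$ works for $\nu$, and by equivalence for $\mu$. ∎

**Proof of Lemma 3.6.** Let $k=2^J$. We first approximate $f=\mathbb 1_U$, for an upper set $U$, by a network in the variables $\xi_l$ of (H4).

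*Step 1: influences.* Apply Lemma 4.1 with $\eta=k^{-1-\alpha}$, and put $I_l=\mathbb E|\partial_l\varphi|$. Below, $l$ ranges over the $M$ retained coordinates. Since $\sigma$ is bounded below, (H4) gives $|\sum_{l\in\Lambda_j}\pm e_l|\le C2^{-j\alpha}\sigma$ for every choice of signs. Choosing at each point the signs of the $\partial_l\varphi$ yields
$$\sum_{l\in\Lambda_j}I_l\le C2^{-j\alpha}.$$

*Step 2: truncation.* Put $D_{l,0}=E_{l,0}$ and $D_{l,q}=E_{l,q}-E_{l,q-1}$. The functions $\varphi_{\mathbf q}=\prod_lD_{l,q_l}\varphi$, indexed by vectors $\mathbf q$ of nonnegative integers, form an orthogonal decomposition of $\varphi$. As $0\le\varphi\le1$, inequality (5) gives
$$\sum_{\mathbf q:\,q_l>q}\|\varphi_{\mathbf q}\|_2^2=\|\varphi-E_{l,q}\varphi\|_2^2\le3\cdot2^{-q}I_l.$$
For $l\in\Lambda_j$ define a cost
$$c_l(q)=\begin{cases}(q-m_j)_+,\quad m_j=\lceil2\alpha(J-j)\rceil,&j\le J,\\ (q+j-J)\,\mathbb 1_{\{q\ge1\}},&j>J,\end{cases}$$
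and let $c(\mathbf q)=\sum_lc_l(q_l)$. Summing the previous inequality over $q$ and using Step 1,
$$\sum_{\mathbf q}c(\mathbf q)\|\varphi_{\mathbf q}\|_2^2\le C\sum_{j\le J}2^{-m_j-j\alpha}+C\sum_{j>J}(j-J)2^{-j\alpha}\le Ck^{-\alpha}.$$
The terms outside $\mathcal Q=\{\mathbf q:c(\mathbf q)\le k\}$ therefore have total squared norm at most $Ck^{-1-\alpha}$.

*Step 3: counting.* Let $|\mathbf q|_0$ be the number of nonzero entries of $\mathbf q$. On $\mathcal Q$ it is at most $Ck$. The function $\varphi_{\mathbf q}$ is bounded by $2^{|\mathbf q|_0}$. It is constant on the boxes $R$ of the product partition of depths $\mathbf q$, and each such box restricts $|\mathbf q|_0$ coordinates.

The dyadic intervals of depth $q\ge1$ satisfy $\sum\mathbb P(\xi_l\in I)^{1/4}\le C2^q$. Since $4^{k-c(\mathbf q)}\ge1$ on $\mathcal Q$,
$$B:=\sum_{\mathbf q\in\mathcal Q}\sum_R2^{|\mathbf q|_0}\,\mathbb P(\xi\in R)^{1/4}\le4^k\prod_l\Big(1+C\sum_{q\ge1}2^q4^{-c_l(q)}\Big).$$
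For $l\in\Lambda_j$, the logarithm of the factor is at most $C(1+J-j)$ if $j\le J$, and at most $C4^{J-j}$ if $j>J$. As $|\Lambda_j|\le C2^j$, we get $B\le\exp(Ck)$.

Discard the boxes with $\mathbb P(\xi\in R)^{1/4}<\beta:=\exp(-k)/B$. By the triangle inequality, the discarded part has $L^2$ norm at most $\beta B=\exp(-k)$. At most $B/\beta\le\exp(Ck)$ boxes remain. Their sum $\Phi$ satisfies $\mathbb E(\mathbb 1_U(Z)-\Phi)^2\le Ck^{-1-\alpha}$, and so
$$\mathbb P\big(\mathbb 1_U(Z)\ne\mathbb 1_{\{\Phi\ge1/2\}}\big)\le Ck^{-1-\alpha}.$$
The last indicator is computed by $\exp(Ck)$ units.

*Step 4: general $f$ and the grid.* With $L=\lceil k^{1+\alpha}\rceil$, any $f\in\mathcal M$ is within $1/L$ of the average of the indicators of the upper sets $\{f\ge a/L\}$, $1\le a\le L$. This gives a $[0,1]$-valued network $g(\xi)$ with at most $\exp(Ck)$ units and $\mathbb E|f(Z)-g(\xi)|\le Ck^{-1-\alpha}$. Take the largest $k=2^J$ with $\exp(Ck)\le N$, so that $k\asymp\log n$.

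Let $Z_n$ be the vector of values of $Z$ on $T_n$. By (H3) and (6), there is a function $f_n$ with $\mathbb E|f(Z)-f_n(Z_n)|\le Cn^{-c}$. Gaussian regression writes the finite vector $\xi$ as $\Gamma Z_n+\xi'$, with $\Gamma$ a matrix and $\xi'$ independent of $Z_n$. By Fubini's theorem, some fixed vector $v$ satisfies
$$\mathbb E|f_n(Z_n)-g(\Gamma Z_n+v)|\le\mathbb E|f_n(Z_n)-g(\xi)|\le Ck^{-1-\alpha}+Cn^{-c}.$$
The function $g(\Gamma\,\cdot+v)$ of the grid values belongs to $\mathcal G_n$. ∎

**Proof of Lemma 3.7.** Take $k=\lceil3\log n\rceil$ and the points $s_i$ of (H5). For $w=ck^{-\alpha}$ with $c$ small enough,
$$(X(s_1),\dots,X(s_k))\ \text{has a density bounded by }C(9w)^{-k}.\tag{9}$$
Let $z(x)=(\lfloor x(s_i)/w\rfloor)_{i\le k}$, and let $\Sigma(x)$ be the sum of its entries. By (9), each cell $R=\{x:z(x)=z\}$ has $\mu(R)\le Cn^{-3}$.

With probability at least $1/2$ we have $\|X\|_\infty\le C$, and then $\Sigma(X)$ takes one of at most $Ck/w$ values. So $\mu(\Sigma=m)\ge cw/k$ for some integer $m$. For any bits $b_z\in\{0,1\}$, the function
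$$f_b(x)=\mathbb 1_{\{\Sigma(x)>m\}}+b_{z(x)}\mathbb 1_{\{\Sigma(x)=m\}}$$
is in $\mathcal M$, because $x\le x'$ and $\Sigma(x)=\Sigma(x')$ force $z(x)=z(x')$.

Draw the bits independently and uniformly, and use the standard model with quantile $f_b$. The bit of a cell that contains no sample curve is independent of the data. The Bayes risk is thus at least
$$\tfrac12\sum_{R\subset\{\Sigma=m\}}\mu(R)(1-n\mu(R))\ge cw/k.\qquad∎$$

**Proof of Lemma 3.8.** Let $k=2^J$. For $l\in\Lambda_j$, round $\xi_l$ to the nearest multiple of $a_j$, where $a_j=2^{-2\alpha(J-j)}$ for $j\le J$ and $a_j=2^{\alpha(j-J)/2}$ for $j>J$. By (H4), this moves $Z$ by at most $C\sum_ja_j2^{-j\alpha}\le Ck^{-\alpha}$ in supremum norm. Almost surely, only finitely many rounded coefficients are nonzero.

For one rounded coefficient, the square roots of the probabilities of its values sum to at most $C/a_j$ if $j\le J$. They sum to at most $1+C\exp(-a_j^2/16)$ if $j>J$. By independence, the corresponding sum for the whole rounded sequence is at most $\exp(C_1k)$. The values of probability below $\exp(-2(C_1+1)k)$ thus have total mass at most $\exp(-k)$, and there are at most $\exp(2(C_1+1)k)$ other values.

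Taking $k\asymp\log n$ small enough, we find fewer than $\sqrt n-1$ balls of radius $Ch_n$ that cover all but $\nu$-mass $n^{-c}$. Make them disjoint and add the remainder as one more cell. Since $\theta$ is bounded below, (4) with $r=Ch_n$ and $\mu\le C\nu$ give (3).

For the layer, return to $k$, $w$ and the $s_i$ of (9), and put $\bar x=k^{-1}\sum_ix(s_i)$. Some layer $A=\{a<\bar x\le a+w\}$ has $\mu(A)\ge cw$. If $X_1\le X_2$ both lie in $A$, the vector $((X_2-X_1)(s_i))_{i\le k}$ lies in a simplex of volume $(kw)^k/k!\le(3w)^k$. Conditionally on $X_1$, this has probability at most $C3^{-k}\le Cn^{-3}$ by (9). Sum over all pairs. ∎

**Proof of Lemma 3.9.** Use the partition and the layer of Lemma 3.8. Fix $t\in(1/2,1/2+\delta_n)$, where $\delta_n=c_1h_n$. Then $1-p-\delta_n\le\mathbb P(Y>t)\le1-p$. If $c_1$ is small, the right side of (8) has mean at least
$$-\delta_n+p(1-p-\delta_n)\mu(A)\ge2c_2h_n$$
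for some $c_2>0$. Its variance is at most $1/n$. Hence $\max_UG^t(U)\ge c_2h_n$ with probability tending to $1$, uniformly in $t$.

On the other hand, for an upper set $U$ and $f=\mathbb 1_U$,
$$G^t(U)\le G^t(\{f^-=1\})+\int(f^+-f^-)\,d\mu_n.$$
For any fixed set, $G^t$ has nonpositive mean. By (7) and (3), simultaneously for all upper sets,
$$G^t(U)\le Ch_n\,\nu(U)^{1/2}+\Omega_t,\qquad\text{with }\Omega_t\ge0\text{ and }\mathbb E\Omega_t\le Cn^{-c}.$$
By (1) and Fubini's theorem, for almost every such $t$ we have $\nu(\tilde t>t)\ge c$ with probability at least $1/2$. Since $\nu\ll\mu$, this implies $\mu(\tilde t>t)\ge c'$ for a fixed $c'>0$. Finally,
$$\mathbb E\rho(\tilde t)\ge\int_{1/2}^{1/2+\delta_n}\mathbb E\,\mu(\tilde t>t)\,dt\ge c'\delta_n/2.\qquad∎$$
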